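\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm,lmodern}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{as}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prm}{\mathrm{P}}
\newcommand{\Jrm}{\mathrm{J}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{Regular variation of stationary distributions,\\ with and without a single big jump}
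\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study stationary distributions of Markov chains on a separable Banach space. The transition kernel is assumed to have regularly varying, suitably dominated tails and a contractive tail chain.

In the first part, we show that the rescaled stationary distribution always converges to an explicit measure along some sequence, and that it converges outright under a single jump condition. Neither monotonicity nor a Harris condition is needed. This strengthens a theorem of Dyszewski and Mika.

In the second part, we assume in addition that the jumps from remote states are uniformly regularly varying and non-degenerate. We prove that, unless two explicit measures are proportional, the single jump condition is necessary and sufficient for regular variation, whatever normalisation is allowed. In finite dimension, under a density-type condition, we also settle the proportional case: there regular variation always holds.
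\end{abstract}

\end{frontmatter}

\section{Introduction}

\subsection{The synopsis}

Regular variation of the marginal law is the starting point of extreme value theory for heavy-tailed Markov chains. The theory of tail chains~\cite{RZ,JS}, for instance, takes it as a hypothesis. On general state spaces it is expressed through the $M_0$-convergence of Hult and Lindskog~\cite{HL}. One would like to read this property off the transition kernel.

Most of what is known concerns the recursion $X_{n+1}=A_{n+1}X_n+B_{n+1}$ and its perturbations. In the theory of Kesten~\cite{Kesten} and Goldie~\cite{Goldie}, the tail is produced by many moderate multipliers. In that of Grincevi\v{c}ius~\cite{Grin} and Grey~\cite{Grey}, it is inherited from $B$. Buraczewski et al.~\cite{BDM} extended the latter theory to a class of Lipschitz recursions on $\R^d$.

There is a third regime, in which $A$ is itself regularly varying with index $\alpha$ and $\E\|A\|^\alpha<1$. It was treated on the line by Palmowski and Zwart~\cite{PZ}, Kevei~\cite{Kevei}, and Damek and Dyszewski~\cite{DD}, and for matrices by Dyszewski and Mikosch~\cite{DMik}. Related results for asymptotically space-homogeneous real chains are due to Borovkov and Korshunov~\cite{BK}.

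The work closest to ours is that of Dyszewski and Mika~\cite{DM}, who pose the problem for a kernel $\Prm$ on a Banach space. If $\nu_x$ is the tail measure of $\Prm(x,\cdot)$ and $\Jrm$ is the kernel of the tail chain, their Theorem~3.10 identifies the tail measure of the stationary distribution $\pi$ as
\begin{equation}\label{eq:mu}
  \mu=\sum_{j=0}^\infty \nu\Jrm^j,
  \qquad \nu=\int\nu_x\,\pi(\ud x).
\end{equation}
The theorem assumes monotonicity with respect to a set $K$, Harris' drift and minorisation conditions, and one-step contractivity of $\Jrm$ in the given norm. It describes $\pi$ on $K$ only.

In the third regime, all these works impose a convolution condition or some regularity that implies it. This \emph{single jump condition} rules out large values created by two big multiplicative steps. We remove the structural assumptions of~\cite{DM}, and then ask whether the single jump condition is needed at all. One might expect its failure to change only the slowly varying factor in the tail of $\pi$. It turns out that it can destroy regular variation.

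\subsection{The contributions and organization of the article}

Section~\ref{sec:rv} fixes the notation.

Section~\ref{sec:MC} treats kernels with regularly varying, dominated tails and a contractive tail chain (Assumptions~\ref{as:kernel} and~\ref{as:contr}). Let $\Fb$ be the reference tail of one step, and let $\pi$ be any stationary distribution with $\nu\ne0$. Theorem~\ref{thm:main} shows that $\pi(t\,\cdot)/\Fb(t)\to\mu$ on the whole space under the single jump condition, without monotonicity or Harris' conditions. The innovations may have an infinite moment of order $\alpha$, so the second and third regimes are handled together. Without the single jump condition, the same convergence holds along a sequence. Hence $\mu$ is the only possible tail measure.

Section~\ref{sec:many} assumes in addition that the jumps from remote states are uniformly regularly varying and non-degenerate (Assumption~\ref{as:unif}). We call $\pi$ \emph{resonant} if a second big jump has the same directional law as the first. Theorem~\ref{thm:nonres} states that a non-resonant $\pi$ is regularly varying if and only if the single jump condition holds. This yields a real affine recursion, with regularly varying $A$ and $\E|A|^\alpha<1$, whose stationary law is not regularly varying. For chains on $\R^d$ satisfying a density-type condition (Assumption~\ref{as:dens}), Theorem~\ref{thm:res} completes the classification: $\pi$ is regularly varying if and only if it is resonant or the single jump condition holds. We do not settle the resonant case beyond that class.

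The proofs rest on one renewal inequality, Lemma~\ref{lem:key}, which replaces the stochastic comparison used in~\cite{Grey,DD,DM}. Several other ingredients are borrowed. The weights in the proof of Theorem~\ref{thm:main}(a) adapt the method of Rudin~\cite{Rudin}, Foss and Korshunov~\cite{FK} and Denisov et al.~\cite{DFK} for lower limits of convolution tails. The division of the previous position into three ranges is as in~\cite[Lemma~3.4]{DM}. Lyapunov functions built from the limiting chain appear in Cline and Pu~\cite{CP}. The last step in the proof of Theorem~\ref{thm:res} is a form of Birkhoff's contraction argument~\cite{Birk}.

\section{Multivariate regular variation}\label{sec:rv}

Let $(\Vcal,\|\cdot\|)$ be a real separable Banach space with unit sphere $\Scal$ and closed unit ball $\Bcal$, and put $\Vcal_0=\Vcal\setminus\{0\}$. An \emph{annulus} is a set $\{1/r\le\|x\|\le r\}$. A \emph{gauge} is a function $|\cdot|\colon\Vcal\to[0,\infty)$ that satisfies $|cx|=c|x|$ for $c>0$, is uniformly continuous on bounded sets, and lies between two positive multiples of the norm.

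For a measure $m$, a kernel $\mathrm Q$ and a function $f$ we write
\[
  m(f)=\int f\,\ud m,\qquad \mathrm Qf(x)=\int f(y)\,\mathrm Q(x,\ud y),\qquad f_t(x)=f(x/t).
\]
If $m$ is a measure on $\Vcal_0$, then $m\mathrm Q$ is the restriction of $\int \mathrm Q(x,\cdot)\,m(\ud x)$ to $\Vcal_0$.

The space $M_0$ consists of the Borel measures on $\Vcal_0$ that are finite outside every neighbourhood of the origin. Let $\Ccal$ be the space of bounded real functions on $\Vcal$ that vanish near the origin and are uniformly continuous on bounded sets, and let $\Ccal^+$ be its positive cone. Convergence in $M_0$ is equivalent to convergence of the integrals of all $f\in\Ccal^+$, and the portmanteau theorem holds for sets bounded away from the origin~\cite[Theorem~2.1]{LRR}. Every nonnegative lower semicontinuous function on $\Vcal_0$ is an increasing limit of functions from $\Ccal^+$. In particular, inequalities between elements of $M_0$ can be tested on $\Ccal^+$.

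\begin{df}
A probability measure $\pi$ with unbounded support is \emph{regularly varying} if $\pi(t\,\cdot)/\pi(t\Bcal^c)$ converges in $M_0$ as $t\to\infty$.
\end{df}

Allowing other normalisations gives the same class~\cite{HL}. Fix $\alpha>0$. We call a measure $m$ on $\Vcal_0$ \emph{homogeneous} if $m(cE)=c^{-\alpha}m(E)$ for all $c>0$ and all Borel sets $E$. A homogeneous $m\in M_0$ has the polar form
\begin{equation}\label{eq:polar}
  m(f)=\int_\Scal\int_0^\infty f(r\theta)\,\alpha r^{-\alpha-1}\,\ud r\,\sigma_m(\ud\theta),
  \qquad \sigma_m(\Scal)=m(\Bcal^c).
\end{equation}
The same holds with any gauge in place of the norm.

Throughout, $\eta\ge1$ is a random variable whose tail $\Fb(t)=\Pbb[\eta>t]$ is regularly varying with index $-\alpha$. By Potter's bounds~\cite[Theorem~1.5.6]{BGT}, for every $\beta>0$ there is a constant $C$ such that
\begin{equation}\label{eq:potter}
  \Fb(tr)\le C\,\Fb(t)\max\{r^{-\alpha-\beta},r^{-\alpha+\beta}\},\qquad t\ge1,\ r>0.
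\end{equation}
We measure tails with the increasing function
\[
  \varphi(r)=\min\{r^{\alpha-\delta},r^{\alpha+\delta}\},\qquad r\ge 0,
\]
where $\delta\in(0,\alpha)$. It satisfies
\begin{equation}\label{eq:sub}
  \varphi(qr)\le\varphi(r)\max\{q^{\alpha-\delta},q^{\alpha+\delta}\}.
\end{equation}
If $\zeta\ge0$ and $\Pbb[\zeta>t]=O(\Fb(t))$, then~\eqref{eq:potter} with $\beta=\delta/2$ gives
\begin{equation}\label{eq:phi}
  \E[\varphi(\zeta/t)]=\int_0^\infty\Pbb[\zeta>tr]\,\ud\varphi(r)\le C\,\Fb(t),\qquad t\ge1.
\end{equation}
The value of $C$ may change from line to line and may depend on $\delta$.

\section{Markov chains}\label{sec:MC}

\subsection{The transition kernel and its tail chain}

Let $\Prm$ be a transition kernel on $\Vcal$, and let $X_1^x$ have law $\Prm(x,\cdot)$.

\begin{as}\label{as:kernel}
The kernel $\Prm$ has the following properties.
\begin{itemize}
\item[(i)] \textbf{Innovations:} For every $x\in\Vcal$ there is $\nu_x\in M_0$, possibly zero, such that $\Prm(x,t\,\cdot)/\Fb(t)\to\nu_x$ in $M_0$ as $t\to\infty$.
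\item[(ii)] \textbf{Tail kernel:} There is a transition kernel $\Jrm$ with $\Jrm(cx,cE)=\Jrm(x,E)$ for $c>0$ such that, for every $f\in\Ccal$, the function $\Jrm f$ is continuous on $\Vcal_0$ and $\Prm f_t(tx)\to\Jrm f(x)$ uniformly on annuli.
\item[(iii)] \textbf{Domination:} There are a constant $C_0$ and a random variable $\xi\ge1$, with $\E[\xi^\alpha]<\infty$ and $\Pbb[\xi>t]=O(\Fb(t))$, such that
\[
  \Prm(x,t\Bcal^c)\le C_0\big(\Pbb[\xi\|x\|>t]+\Fb(t)\big),\qquad x\in\Vcal,\ t>0.
\]
\end{itemize}
\end{as}

We denote by $\{Z_n^x\}_{n\ge0}$ the tail chain, that is, the chain with kernel $\Jrm$ started at $x$. Parts (ii) and (iii) imply that the origin is absorbing for it and that
\begin{equation}\label{eq:Jdom}
  \Jrm(x,t\Bcal^c)\le C_0\,\Pbb[\xi\|x\|>t].
\end{equation}

\begin{as}\label{as:contr}
\textbf{Contractivity:} There are a gauge $|\cdot|$ and $\gamma_0\in(0,1)$ such that $\E[|Z_1^x|^\alpha]\le\gamma_0|x|^\alpha$ for all $x\in\Vcal$.
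\end{as}

The \emph{single jump condition} is not among our standing assumptions. It reads
\begin{equation}\label{eq:SJ}
  \lim_{L\to\infty}\omega(L)=0,\quad\text{where}\quad
  \omega(L)=\limsup_{t\to\infty}\frac{\E[\Fb(t/\xi);\,L<\xi\le t/L]}{\Fb(t)}.
  \tag{SJ}
\end{equation}
By~\eqref{eq:potter}, it holds whenever $\xi$ has a finite moment of some order greater than $\alpha$. The setting of~\cite{DM} corresponds to taking both $\xi$ and $\eta$ distributed as $\|X_1^{x_0}\|\vee1$, and $|\cdot|=\|\cdot\|$. Then~\eqref{eq:SJ} is Assumption~3.1(iv) of that paper.

The freedom to choose the gauge turns Assumption~\ref{as:contr} into a spectral radius condition. It is exactly what is needed for the series in~\eqref{eq:mu} to converge for every directional law of the innovations.

\begin{prop}\label{prop:contr}
Let Assumption~\ref{as:kernel} hold, and consider the statements:
\begin{itemize}
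\item[(a)] Assumption~\ref{as:contr} holds;
\item[(b)] $\sum_{j\ge0}m\Jrm^j\in M_0$ for every homogeneous $m\in M_0$;
\item[(c)] $\sup_{\theta\in\Scal}\E[\|Z_n^\theta\|^\alpha]<1$ for some $n$.
\end{itemize}
Then (a) implies (b), and (b) implies (c). They are equivalent if $\Jrm f$ is uniformly continuous on bounded sets for all $f\in\Ccal$, and in particular if $\dim\Vcal<\infty$.
\end{prop}

\begin{proof}
If $m$ is homogeneous, so is $m\Jrm$. Under (a), formula~\eqref{eq:polar} for the gauge gives $m\Jrm(|x|>1)\le\gamma_0\,m(|x|>1)$, and (b) follows.

The next implication follows the pattern of Datko's theorem~\cite{Datko}. Put $G(x)=\sum_{j\ge0}\E[\|Z_j^x\|^\alpha]$. By~\eqref{eq:polar}, $\sum_jm\Jrm^j(\Bcal^c)=\sigma_m(G)$. If there were $\theta_k\in\Scal$ with $G(\theta_k)\ge2^k$, then $\sigma_m=\sum_k2^{-k}\delta_{\theta_k}$ would violate (b). So (b) gives $G\le C\|\cdot\|^\alpha$. Then $\Jrm G=G-\|\cdot\|^\alpha\le(1-1/C)G$, and hence $\E[\|Z_n^\theta\|^\alpha]\le C(1-1/C)^n$ on $\Scal$.

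Now assume (c) and the uniform continuity. Let $g\ge0$ be uniformly continuous on bounded sets, with $g(cx)=c^\alpha g(x)$. Then $\Jrm g$ has the same properties, because by~\eqref{eq:Jdom} it is the limit of $\Jrm(g\wedge k-1/k)^+$, uniformly on bounded sets. Therefore $h=\sum_{j<n}\Jrm^j\|\cdot\|^\alpha$ is the $\alpha$th power of a gauge. Moreover $\Jrm h\le h-c\|\cdot\|^\alpha$ for some $c>0$, which gives (a). In finite dimension the uniform continuity is automatic, since~\eqref{eq:Jdom} makes $\Jrm f$ continuous at the origin.
\end{proof}

\begin{example}\label{ex:affine}
Let $X_{n+1}=A_{n+1}X_n+B_{n+1}$ on $\R^d$. Suppose that the i.i.d.\ pairs $(A_n,B_n)$ are regularly varying with index $\alpha$ and limit measure $\Lambda$, and that $\E[\|A_1\|^\alpha]<\infty$. Assumption~\ref{as:kernel} holds with $\eta=\|(A_1,B_1)\|\vee1$, $\xi=(2\|A_1\|)\vee1$ and $Z_1^x=A_1x$. The measure $\nu_x$ is the image of $\Lambda$ under $(a,b)\mapsto ax+b$. Assumption~\ref{as:contr} holds as soon as $\E[\|A_n\cdots A_1\|^\alpha]<1$ for some $n$.
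\end{example}

\begin{example}
On an arbitrary $\Vcal$, let $X_{n+1}=\Gamma(X_n)+B_{n+1}$, where the $B_n$ are i.i.d.\ and regularly varying. Suppose that $\Gamma$ is Lipschitz and positively homogeneous, and that $\sup_{\Scal}\|\Gamma^n\|<1$ for some iterate $\Gamma^n$. Then both assumptions hold with a constant $\xi$, and~\eqref{eq:SJ} is trivial.
\end{example}

\subsection{A lower bound and a renewal inequality}

From now on Assumptions~\ref{as:kernel} and~\ref{as:contr} are in force, and $\pi$ is any stationary distribution of $\Prm$. We do not require it to be unique. The measures $\nu$ and $\mu$ are given by~\eqref{eq:mu}, so that $\mu=\nu+\mu\Jrm$. We write
\[
  T(t)=\pi(t\Bcal^c),\qquad \pi_t=\pi(t\,\cdot)/\Fb(t)\quad\text{on }\Vcal_0.
\]

\begin{lem}\label{lem:lower}
Let $g^t\ge0$ be measurable functions that converge, uniformly on annuli, to a lower semicontinuous function $g\colon\Vcal_0\to[0,\infty)$. Then
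\[
  \liminf_{t\to\infty}\pi_t(g^t)\ge\mu(g).
\]
\end{lem}

\begin{proof}
Call a measure $m$ a minorant if $\liminf_t\pi_t(f)\ge m(f)$ for all $f\in\Ccal^+$. This inequality then extends to all nonnegative lower semicontinuous $f$. For fixed $r>1$ and large $t$,
\[
  g^t(x)\ge(g(x)-1/r)^+\1_{\{1/r<\|x\|<r\}}.
\]
The right-hand side is lower semicontinuous and increases to $g$ as $r\to\infty$. Hence $\liminf_t\pi_t(g^t)\ge m(g)$ for every minorant $m$.

It remains to show that $\mu$ is a minorant. By stationarity, for $f\in\Ccal^+$,
\[
  \pi_t(f)=\int_{\|x\|\le K}\frac{\Prm f_t(x)}{\Fb(t)}\,\pi(\ud x)
  +\int\Prm f_t(tx)\1_{\{t\|x\|>K\}}\,\pi_t(\ud x).
\]
Apply Fatou's lemma to the first term and the previous paragraph to the second, and let $K\to\infty$. This shows that $\nu+m\Jrm$ is a minorant whenever $m$ is. Starting from $m=0$, we find that all partial sums of~\eqref{eq:mu} are minorants. So is their supremum $\mu$.
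\end{proof}

Multiplying $\xi$ by a constant greater than one affects neither Assumption~\ref{as:kernel}(iii) nor the validity of~\eqref{eq:SJ}. After doing so and enlarging $C_0$, we have
\begin{equation}\label{eq:dom}
  \Pbb[|X_1^x|>t]\le C_0\big(\Pbb[\xi|x|>t]+\Fb(t)\big),\qquad x\in\Vcal,\ t>0.
\end{equation}
We use this version of $\xi$ in all estimates that involve the gauge. Fix $\gamma\in(\gamma_0,1)$, and then $M\ge1$ such that
\[
  \eps:=C_0\,\E[\xi^\alpha;\,\xi>M]\le(1-\gamma)/4.
\]
Define the continuous functions
\[
  W(x)=\varphi(|x|),\qquad H(x)=C_0\,\E[W(\xi x);\,\xi>M].
\]

\begin{lem}\label{lem:step}
There are $R\ge1$ and $\delta_0\in(0,\alpha)$ such that, for all $\delta\le\delta_0$,
\begin{equation}\label{eq:step}
  \Prm W_t(x)\le\gamma W(x/t)+H(x/t)+C_0\,\E[\varphi(\eta/t)],\qquad |x|>R,\ t>0.
\end{equation}
Moreover, $\pi(|\cdot|^p)<\infty$ for $0<p<\alpha$, and also for $p=\alpha$ if $\E[\eta^\alpha]<\infty$. The measures $\nu$ and $\mu$ are homogeneous and belong to $M_0$.
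\end{lem}

\begin{proof}
Put $Q=|X_1^x|/|x|$ and $\beta=(\gamma-\gamma_0)/3$. The function $f(y)=((|y|\wedge M)^\alpha-\beta)^+$ belongs to $\Ccal$, and $x/|x|$ stays in an annulus. Hence there is $R$ such that, for $|x|>R$,
\[
  \E[Q^\alpha;\,Q\le M]\le\beta+\Prm f_{|x|}(x)\le2\beta+\Jrm f(x/|x|)\le2\beta+\gamma_0.
\]
Choose $\delta_0$ so that $q^{\alpha\pm\delta}\le q^\alpha+\beta$ for $0\le q\le M$ and $\delta\le\delta_0$. By~\eqref{eq:sub},
\begin{equation}\label{eq:small}
  \E[\varphi(Q|x|/t);\,Q\le M]\le\gamma W(x/t).
\end{equation}
By~\eqref{eq:dom}, for all $z>0$,
\[
  \Pbb[Q|x|>z,\,Q>M]\le C_0\,\Pbb[\xi|x|>z,\,\xi>M]+C_0\Fb(z).
\]
Put $z=tr$, integrate against $\ud\varphi(r)$ and add~\eqref{eq:small}. This gives~\eqref{eq:step}.

Let $p=\alpha-\delta$ and $V=|\cdot|^p$. As $t\downarrow0$, we have $t^p\varphi(r/t)\uparrow r^p$. Using~\eqref{eq:step} for $|x|>R$ and~\eqref{eq:dom} for $|x|\le R$, we obtain
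\[
  \Prm V\le(\gamma+\eps)V+b_p,\qquad b_p=C_0\big(R^p\E[\xi^p]+\E[\eta^p]\big).
\]
Put $b_p'=b_p/(1-\gamma-\eps)$. Stationarity and Jensen's inequality give
\[
  \pi(V\wedge n)\le\pi\big(((\gamma+\eps)^kV+b_p')\wedge n\big).
\]
Letting $k\to\infty$ and then $n\to\infty$ yields $\pi(V)\le b_p'$. If $\E[\eta^\alpha]<\infty$, we may let $\delta\to0$ in this bound.

Each $\nu_x$ is homogeneous, because $\Fb$ is regularly varying. By domination,
\[
  \nu_x(\Bcal^c)\le C_0\Big(1+\|x\|^\alpha\liminf_{t\to\infty}\Pbb[\xi>t]/\Fb(t)\Big).
\]
The lower limit is finite, and it can be positive only if $\E[\eta^\alpha]<\infty$. In either case $\nu(\Bcal^c)<\infty$. Proposition~\ref{prop:contr} now gives $\mu\in M_0$.
\end{proof}

Fix $\delta\le\delta_0$ and let $p=\alpha-\delta$. Since $W\le|\cdot|^p$, and by~\eqref{eq:polar}, the quantities
\[
  U(t)=\pi(W_t),\qquad U_K(t)=\int_{|x|>K}W(x/t)\,\pi(\ud x),\qquad a=\mu(W)
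\]
are finite. The estimate~\eqref{eq:step} loses constants. The next lemma recovers them by applying Lemma~\ref{lem:lower} to the difference between its two sides.

\begin{lem}\label{lem:key}
We have $\Jrm W\le\gamma W+H$ on $\Vcal_0$. Moreover, there are constants $c_K$, tending to zero as $K\to\infty$, such that for every $K\ge R$, as $t\to\infty$,
\begin{multline}\label{eq:key}
  (1-\gamma)\big(U(t)-a\Fb(t)\big)\\
  \le C_0\,\E[U_K(t/\xi);\,\xi>M]-\eps a\Fb(t)+(c_K+o(1))\Fb(t).
\end{multline}
\end{lem}

\begin{proof}
The function $W^{(n)}=(W\wedge n-1/n)^+$ belongs to $\Ccal$, and
\[
  0\le W-W^{(n)}\le1/n+(W-n)^+.
\]
By~\eqref{eq:dom}, for $|x|\le r$ and $t\ge1$,
\[
  \E\big[(W(X_1^{tx}/t)-n)^+\big]\le C_0\,\E\big[(\varphi(r\xi)-n)^+\big]+C_0\,\E\big[(\varphi(\eta)-n)^+\big].
\]
The right-hand side tends to zero as $n\to\infty$, and it also bounds $\Jrm(W-n)^+(x)$. Hence $\Jrm W$ is continuous on $\Vcal_0$, and $\Prm W_t(tx)\to\Jrm W(x)$ uniformly on annuli.

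By~\eqref{eq:step}, the functions
\[
  g^t(x)=\big(\gamma W(x)+H(x)+C_0\E[\varphi(\eta/t)]-\Prm W_t(tx)\big)\1_{\{t|x|>K\}}
\]
are nonnegative. They converge uniformly on annuli to $g=\gamma W+H-\Jrm W$, so $g\ge0$. Homogeneity gives $\mu(H)=\eps a$, and $\mu=\nu+\mu\Jrm$ gives $\mu(\Jrm W)=a-\nu(W)$. By Lemma~\ref{lem:lower},
\begin{equation}\label{eq:k1}
  \liminf_{t\to\infty}\pi_t(g^t)\ge(\gamma+\eps-1)a+\nu(W).
\end{equation}
By the definition of $g^t$ and~\eqref{eq:phi}, with $c_K=C\pi(|x|>K)$,
\begin{equation}\label{eq:k2}
  \int_{|x|>K}\Prm W_t\,\ud\pi\le\gamma U(t)+C_0\E[U_K(t/\xi);\xi>M]+\big(c_K-\pi_t(g^t)\big)\Fb(t).
\end{equation}
For $|x|\le K$ we have $\Pbb[|X_1^x|>s]\le C_K\Fb(s)$ for all $s>0$. So~\eqref{eq:potter} and dominated convergence give
\begin{multline}\label{eq:k3}
  \int_{|x|\le K}\frac{\Prm W_t}{\Fb(t)}\,\ud\pi
  =\int_{|x|\le K}\int_0^\infty\frac{\Pbb[|X_1^x|>tr]}{\Fb(t)}\,\ud\varphi(r)\,\pi(\ud x)\\
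  \longrightarrow\int_{|x|\le K}\nu_x(W)\,\pi(\ud x)\le\nu(W).
\end{multline}
Inserting \eqref{eq:k1}--\eqref{eq:k3} into the identity $U(t)=\pi(\Prm W_t)$ proves~\eqref{eq:key}.
\end{proof}

Since $U$ is non-increasing, the $o(1)$ term in~\eqref{eq:key} can be chosen locally bounded on $[1,\infty)$, so that the inequality holds for all $t\ge1$.

\subsection{The tail of the stationary distribution}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:kernel} and~\ref{as:contr} hold, and let $\pi$ be a stationary distribution with $\nu\ne0$. Then $\mu$ is a nonzero homogeneous element of $M_0$, and the following statements hold.
\begin{itemize}
\item[(a)] There is a sequence $t_k\to\infty$ such that $\pi(t_k\,\cdot)/\Fb(t_k)\to\mu$ in $M_0$, and
\[
  \liminf_{t\to\infty}T(t)/\Fb(t)=\mu(\Bcal^c).
\]
In particular, if $\pi$ is regularly varying, its limit measure is $\mu/\mu(\Bcal^c)$.
\item[(b)] If~\eqref{eq:SJ} holds, then $\pi(t\,\cdot)/\Fb(t)\to\mu$ in $M_0$, and so $\pi$ is regularly varying.
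\item[(c)] Suppose that, for some $c>0$ and all sufficiently large $\|x\|$ and $t$, the variable $\xi$ of Assumption~\ref{as:kernel} satisfies
\begin{equation}\label{eq:attained}
  \Prm(x,t\|x\|\Bcal^c)\ge c\,\Pbb[\xi>t].
\end{equation}
If $T(t)/\Fb(t)$ has a limit in $[0,\infty]$, then~\eqref{eq:SJ} holds.
\end{itemize}
\end{thm}

\begin{proof}
The first claim follows from Lemma~\ref{lem:step} and $\mu\ge\nu$. Put $u(t)=U(t)/\Fb(t)=\pi_t(W)$. Lemma~\ref{lem:lower} gives $\liminf u\ge a$ and $\liminf T/\Fb\ge\mu(\Bcal^c)$. Every $f\in\Ccal^+$ satisfies $f\le CW$ for some $C$. Applying the lemma to $f$ and to $CW-f$, we see that for any $t_k\to\infty$,
\[
  u(t_k)\to a\quad\Longrightarrow\quad\pi_{t_k}\to\mu\ \text{ in }M_0.
\]
It therefore suffices to prove $\liminf u\le a$ for (a), and $\limsup u\le a$ for (b).

\medskip\noindent
\emph{Proof of (a) when $\E[\eta^\alpha]=\infty$.} Put
\[
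  Y(s)=\int_1^sU(t)t^{\alpha-1}\,\ud t,\qquad G(s)=\int_1^s\Fb(t)t^{\alpha-1}\,\ud t.
\]
Then $G(s)\to\infty$. Since $\xi\ge1$ and $U(t)\le Ct^{-p}$, a change of variables gives
\[
  C_0\int_1^s\E[U(t/\xi);\,\xi>M]\,t^{\alpha-1}\,\ud t\le\eps\int_0^sU(t)t^{\alpha-1}\,\ud t\le\eps Y(s)+C.
\]
Integrating~\eqref{eq:key} and using $U_K\le U$, we get
\[
  (1-\gamma-\eps)\big(Y(s)/G(s)-a\big)\le c_K+o(1),\qquad s\to\infty.
\]
As $\liminf Y/G\ge\liminf u$, it remains to let $K\to\infty$.

\medskip\noindent
\emph{Proof of (a) when $\E[\eta^\alpha]<\infty$.} Fix $h\in(0,1)$. For $\lambda\in(0,h)$ and $s\ge1$ put
\[
  w(t)=\big((t\vee1)\wedge s\big)^\lambda-1,\qquad
  \langle g\rangle=\int_1^\infty w(t)g(t)t^{\alpha-1}\,\ud t.
\]
As a function of $s$, the integral $\langle\Fb\rangle$ increases continuously from $0$ to $\infty$. Choose $s=s(\lambda)$ so that $\langle\Fb\rangle=h$. As $\lambda\to0$, we have $w\to0$ uniformly on bounded sets. Hence the probability measures $h^{-1}w(t)\Fb(t)t^{\alpha-1}\ud t$ escape to infinity. In particular, $y=\langle U\rangle/h$ satisfies
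\begin{equation}\label{eq:y}
  \liminf_{\lambda\to0}y\ge\liminf_{t\to\infty}u(t).
\end{equation}

We have $\int_0^\infty\varphi(r/t)t^{\alpha-1}\ud t=2r^\alpha/\delta$, and $\pi(|\cdot|^\alpha)<\infty$ by Lemma~\ref{lem:step}. Since $w$ is bounded, $y$ is finite. For the same reason,
\[
  d_K:=\int_0^\infty U_K(t)t^{\alpha-1}\,\ud t\to0,\qquad K\to\infty.
\]
The derivative of $t^\alpha w(t)$ is at most $t^{\alpha-1}((\alpha+\lambda)w(t)+\lambda)$. Integration by parts and $\Pbb[\xi>t]\le C\Fb(t)$ therefore give $\E[\xi^\alpha w(\xi)]\le Ch$. Here and below in this step, $C$ does not depend on $h$, $\lambda$ or $K$. The function $1+w$ is submultiplicative, so
\[
  w(t\xi)\le w(t)+w(\xi)+w(t)w(\xi).
\]
Consequently,
\begin{align*}
  C_0\big\langle\E[U_K(\cdot/\xi);\,\xi>M]\big\rangle
  &=C_0\,\E\Big[\xi^\alpha\int_0^\infty w(t\xi)U_K(t)t^{\alpha-1}\,\ud t;\ \xi>M\Big]\\
  &\le\eps hy+Ch(d_K+hy).
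\end{align*}
Apply $\langle\cdot\rangle$ to~\eqref{eq:key}, divide by $h$ and rearrange. This gives
\[
  (1-\gamma-\eps-Ch)(y-a)\le C(d_K+ha)+c_K+o(1),\qquad\lambda\to0.
\]
For small $h$ the first factor is positive. Use~\eqref{eq:y}, and then let $K\to\infty$ and $h\to0$. We obtain $\liminf u\le a$.

\medskip\noindent
\emph{Proof of (b).} Fix $L>M$ with $C_0\omega(L)<(1-\gamma)/4$, and let $t\ge L^2$. We split the expectation in~\eqref{eq:key} over the events $\{M<\xi\le L\}$, $\{L<\xi\le t/L\}$ and $\{\xi>t/L\}$. For the first one, regular variation gives
\[
  C_0\,\E[\Fb(t/\xi);\,M<\xi\le L]\le(\eps+o(1))\Fb(t).
\]
For the second we use the definition of $\omega(L)$. For the third, note that $U_K(s)\le e_Ks^{-p}$, where $e_K=\int_{|x|>K}|x|^p\,\pi(\ud x)\to0$ as $K\to\infty$. By~\eqref{eq:phi},
\[
  C_0\,\E[U_K(t/\xi);\,\xi>t/L]\le C_0e_K\,\E[\varphi(L\xi/t)]\le C_Le_K\Fb(t).
\]
Altogether,
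\begin{multline*}
  (1-\gamma)(u(t)-a)\le(\eps+o(1))\sup_{[t/L,t]}u+\big(C_0\omega(L)+o(1)\big)\sup_{[1,t]}u\\
  -\eps a+C_Le_K+c_K+o(1).
\end{multline*}
In particular, $u(t)\le\frac12\sup_{[1,t]}u+C$ for large $t$. Since $u$ is locally bounded, it is bounded on $[1,\infty)$. Taking upper limits in the last display now gives
\[
  (1-\gamma-\eps)\big(\limsup u-a\big)\le C_0\omega(L)\sup_{[1,\infty)}u+C_Le_K+c_K.
\]
Let $K\to\infty$ and then $L\to\infty$.

\medskip\noindent
\emph{Proof of (c).} By (a), the limit equals $\mu(\Bcal^c)$. So $\pi_t(r\Bcal^c)\to\mu(r\Bcal^c)$ for all $r>0$. Every $f\in\Ccal^+$ is dominated by some $C\1_{r\Bcal^c}$. Lemma~\ref{lem:lower}, applied to $f$ and to $C\1_{r\Bcal^c}-f$, shows that $\pi_t\to\mu$.

For $f\in\Ccal$ and $t\ge L^2$, stationarity gives
\begin{equation}\label{eq:split}
  \pi(f_t)=\int_{\|x\|\le L}\Prm f_t\,\ud\pi+D_L(t,f)+\int_{\|x\|>t/L}\Prm f_t\,\ud\pi,
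\end{equation}
where
\[
  D_L(t,f)=\int_{L<\|x\|\le t/L}\Prm f_t\,\ud\pi.
\]
Take $f\ge\1_{\Bcal^c}$. By Fatou's lemma and Lemma~\ref{lem:lower},
\[
  \limsup_{t\to\infty}\frac{D_L(t,f)}{\Fb(t)}
  \le\mu(f)-\int_{\|x\|\le L}\nu_x(f)\,\pi(\ud x)-\int_{\|x\|>1/L}\Jrm f\,\ud\mu.
\]
The right-hand side tends to zero as $L\to\infty$, because $\mu=\nu+\mu\Jrm$. Let $X$ have law $\pi$ and be independent of $\xi$. If $\xi\|X\|>t$ and $\xi\le t/L$, then $\|X\|>L$. Hence, for large $L$, inequality~\eqref{eq:attained} gives
\begin{align*}
  \E[T(t/\xi);\,L<\xi\le t/L]&=\Pbb[\xi\|X\|>t,\ L<\xi\le t/L]\\
  &\le c^{-1}D_L(t,f)+T(t/L)\,\Pbb[\xi>L].
\end{align*}
Since $T\sim\mu(\Bcal^c)\Fb$ and $L^\alpha\Pbb[\xi>L]\to0$, condition~\eqref{eq:SJ} follows.
\end{proof}

\begin{rem}
Part (b) gives the limit measure of~\cite[Theorem~3.10]{DM} on all of $\Vcal_0$. It does not use Assumptions~3.6 and~3.8(i) or condition~(3.12) of that paper. Two points should be noted in this comparison.

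First, our domination is imposed for all $x$, while~\cite{DM} states it for large $\|x\|$ only. Some bound on bounded sets is also needed there, in the dominated convergence step of Lemma~3.4.

Second, condition~(3.12) of~\cite{DM} has to be dropped. It asks the Lyapunov function to satisfy $V(x)\ge C_Vt$ for $\|x\|\ge a_t$, where $t\Pbb[\|X_1^{x_0}\|>a_t]\to1$. This forces $\Pbb[V(X_1^{x_0})\ge C_Vt]\ge(1+o(1))/t$. Hence $\E[V(X_1^{x_0})]=\infty$, which is incompatible with the drift condition assumed there. Our proofs use no result from~\cite{DM}.
\end{rem}

\section{Chains with several big jumps}\label{sec:many}

Theorem~\ref{thm:main}(c) leaves open whether $\pi$ can be regularly varying with a normalisation other than $\Fb$. To decide this, we need to know where a second big jump sends the chain.

\subsection{A general setting}

\begin{as}\label{as:unif}
\textbf{Jumps from remote states:} There are measures $\kappa_\theta\in M_0$, $\theta\in\Scal$, with $\inf_\theta\kappa_\theta(\Bcal^c)>0$, such that for every $f\in\Ccal$,
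\begin{equation}\label{eq:unif}
  \lim_{s,t\to\infty}\ \sup_{\theta\in\Scal}\left|\frac{\Prm f_{st}(s\theta)}{\Fb(t)}-\kappa_\theta(f)\right|=0.
\end{equation}
\end{as}

Letting $s\to\infty$ first, we see that $\Jrm f_t(\theta)/\Fb(t)\to\kappa_\theta(f)$ uniformly on $\Scal$. So $\kappa_\theta$ is the tail measure of $Z_1^\theta$. It is homogeneous, and $\theta\mapsto\kappa_\theta(f)$ is bounded and continuous.

\begin{example}\label{ex:affine2}
In Example~\ref{ex:affine}, let $\kappa_\theta$ be the image of $\Lambda$ under $(a,b)\mapsto a\theta$, restricted to $\Vcal_0$. Suppose that $\theta_k\to\theta$ and $s_k\to\infty$. The functions $(a,b)\mapsto f(a\theta_k+b/s_k)$ are uniformly bounded, vanish on a common neighbourhood of the origin, and converge locally uniformly to $f(a\theta)$. Compactness of $\Scal$ then gives~\eqref{eq:unif}. Thus Assumption~\ref{as:unif} holds provided that no $\kappa_\theta$ is zero.
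\end{example}

In the rest of the article Assumption~\ref{as:unif} is in force and $\nu\ne0$. Taking $\1_{2\Bcal^c}\le f\le\1_{\Bcal^c}$ in~\eqref{eq:unif}, we find $c>0$ and $L_0\ge1$ such that
\begin{equation}\label{eq:nondeg}
  \Prm(x,t\|x\|\Bcal^c)\ge c\,\Fb(t),\qquad\|x\|\ge L_0,\ t\ge L_0.
\end{equation}
Compare this with Assumption~\ref{as:kernel}(iii) and let $\|x\|\to\infty$. It follows that the tails of $\xi$ and $\eta$ are comparable, so $\E[\eta^\alpha]<\infty$. We may and do take $\xi$ in Assumption~\ref{as:kernel} to be a copy of $\eta$. Then~\eqref{eq:attained} holds, and~\eqref{eq:SJ} is a condition on $\Fb$ alone.

For a bounded measurable function $\psi$ on $\Scal$ put
\[
  I_L(t,\psi)=\int_{L<\|x\|\le t/L}\Fb(t/\|x\|)\,\psi(x/\|x\|)\,\pi(\ud x).
\]
Stationarity, \eqref{eq:nondeg} and Theorem~\ref{thm:main}(a) give a constant $C$ such that, for all $L\ge L_0$ and all large $t$,
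\begin{equation}\label{eq:IT}
  I_L(t,1)\le CT(t),\qquad T(t/L_0)\le CT(t),\qquad\Fb(t)\le CT(t).
\end{equation}
For a homogeneous $m\in M_0$ let $\kappa^m=\int\kappa_\theta\,\sigma_m(\ud\theta)$. We write
\[
  \bar\mu=\mu/\mu(\Bcal^c),\qquad\kappa=\kappa^{\bar\mu}.
\]

\begin{df}
The stationary distribution $\pi$ is \emph{resonant} if $\nu$ is a multiple of $\kappa$.
\end{df}

The measure $\nu$ describes a big jump made from a typical state. The measure $\kappa$ describes a big jump made from a state that is already large because of one earlier jump. In the next lemma, $\Psi$ is the contribution of the big jumps made from large states.

\begin{lem}\label{lem:flux}
Suppose that $t_k\to\infty$, that $\pi(t_k\,\cdot)/T(t_k)\to m$ in $M_0$, and that $\Fb(t_k)/T(t_k)\to q$. Then
\[
  m=m\Jrm+q\nu+\Psi
\]
for a homogeneous measure $\Psi\in M_0$. If $T$ is regularly varying with index $-\alpha$, then $\Psi(f)\le0$ for every $f\in\Ccal$ such that
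\begin{equation}\label{eq:test}
  \limsup_{s\to\infty}\frac1{T(s)}\int_{\|x\|>s}\kappa_{x/\|x\|}(f)\,\pi(\ud x)\le0.
\end{equation}
\end{lem}

\begin{proof}
We only use values of $L$ with $m(\|x\|=1/L)=0$. Divide~\eqref{eq:split} by $T(t)$ and let $t=t_k\to\infty$. By bounded convergence, the first term on the right tends to $q\int_{\|x\|\le L}\nu_x(f)\,\pi(\ud x)$. The third tends to $\int_{\|x\|>1/L}\Jrm f\,\ud m$. Indeed, the restrictions of $\pi(t_k\,\cdot)/T(t_k)$ to $\{\|x\|>1/L\}$ converge weakly, while the functions $\Prm f_t(tx)$ are uniformly bounded and converge uniformly on annuli to the continuous function $\Jrm f$.

For $f\ge0$ the middle term is nonnegative. Letting $L\to\infty$, we conclude that $\Psi=m-m\Jrm-q\nu$ is a measure in $M_0$ and that
\[
  \Psi(f)=\lim_{L\to\infty}\lim_{k\to\infty}\frac{D_L(t_k,f)}{T(t_k)},\qquad f\in\Ccal.
\]
Put $\psi(\theta)=\kappa_\theta(f)$. By~\eqref{eq:unif} and~\eqref{eq:IT}, there are numbers $\beta_L\to0$ such that, for large $t$,
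\begin{equation}\label{eq:DI}
  |D_L(t,f)-I_L(t,\psi)|\le\beta_LI_L(t,1)\le C\beta_LT(t).
\end{equation}
So $\Psi(f)=0$ whenever $\psi=0$. This applies to $f=g_r-r^{-\alpha}g$ with $g\in\Ccal$ and $r>0$, which shows that $\Psi$ is homogeneous.

Now assume~\eqref{eq:test} and fix $\beta>0$. For large $L$ and $L\le s\le t/L$,
\begin{align*}
  \int_{s<\|x\|\le t/L}\psi(x/\|x\|)\,\pi(\ud x)&\le\beta T(s)+\|\psi\|_\infty T(t/L)\\
  &=\beta\,\pi(s<\|x\|\le t/L)+(\beta+\|\psi\|_\infty)T(t/L).
\end{align*}
Substitute $s=L\vee(t/\eta)$ and take the expectation over the event $\{\eta>L\}$. Since $\Fb(t/\|x\|)=\Pbb[\|x\|>t/\eta]$, we obtain
\[
  I_L(t,\psi)\le\beta I_L(t,1)+(\beta+\|\psi\|_\infty)\Fb(L)T(t/L).
\]
We have $T(t/L)/T(t)\to L^\alpha$ as $t\to\infty$, and $L^\alpha\Fb(L)\to0$ as $L\to\infty$. Together with~\eqref{eq:IT} and~\eqref{eq:DI}, this gives $\Psi(f)\le C\beta$. Let $\beta\to0$.
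\end{proof}

\subsection{The non-resonant case}

\begin{thm}\label{thm:nonres}
Let Assumptions~\ref{as:kernel}, \ref{as:contr} and~\ref{as:unif} hold. Let $\pi$ be a stationary distribution with $\nu\ne0$ that is not resonant. The following statements are equivalent:
\begin{itemize}
\item[(i)] $\pi$ is regularly varying;
\item[(ii)] $T(t)/\Fb(t)$ has a limit in $[0,\infty]$;
\item[(iii)] the single jump condition~\eqref{eq:SJ} holds;
\item[(iv)] $\pi(t\,\cdot)/\Fb(t)\to\mu$ in $M_0$.
\end{itemize}
\end{thm}

\begin{proof}
Theorem~\ref{thm:main} gives (ii)$\Rightarrow$(iii)$\Rightarrow$(iv)$\Rightarrow$(i). Assume (i). By Theorem~\ref{thm:main}(a), $\pi(t\,\cdot)/T(t)\to\bar\mu$. Hence $T$ is regularly varying with index $-\alpha$, and the expression in~\eqref{eq:test} converges to $\kappa(f)$.

Suppose that (ii) fails. By Theorem~\ref{thm:main}(a), $\Fb/T$ then has a limit point $q<1/\mu(\Bcal^c)$. The corresponding measure in Lemma~\ref{lem:flux} is
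\[
  \Psi=\bar\mu-\bar\mu\Jrm-q\nu=\big(1/\mu(\Bcal^c)-q\big)\nu.
\]
Applying the lemma to $f$ and $-f$, we see that $\kappa(f)=0$ implies $\nu(f)=0$. So the linear functional $\nu$ on $\Ccal$ is a multiple of $\kappa$. This contradicts the assumption that $\pi$ is not resonant.
\end{proof}

\begin{example}\label{ex:F}
We construct a tail that violates~\eqref{eq:SJ}, in the spirit of Pitman~\cite{Pitman}. Let $s_1=0$ and $s_{k+1}=4e^{2s_k}$. Let $\tau$ be the continuous function with $\tau(0)=0$ and slope $1/k$ on $[s_k,s_{k+1}]$. Put
\[
  \Fb(t)=t^{-\alpha}e^{-\tau(\log t)},\qquad t\ge1.
\]
This tail is regularly varying, and its density is asymptotic to $\alpha\Fb(t)/t$. For $k\ge2$ we have $s_k\ge k^2$, so $\tau(s)\ge s/k\ge\sqrt s$ on $[s_k,s_{k+1}]$. Hence $\E[\eta^\alpha]<\infty$. On that interval $\tau(s)=\tau_k+s/k$ with $\tau_k\le s_k$. For $t=e^{s_{k+1}}$ we therefore get
\[
  \frac{\E[\Fb(t/\eta);\ e^{s_k}<\eta\le te^{-s_k}]}{\Fb(t)}=(\alpha+1/k)(s_{k+1}-2s_k)e^{-\tau_k}\longrightarrow\infty.
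\]
\end{example}

\begin{example}
Let $\alpha=1$, and let $\eta_1,\eta_2,\dots$ be independent copies of $\eta$. Take $c>0$ with $\rho=c\,\E[\eta]<1$, and consider the real recursion
\[
  X_{n+1}=1-c\,\eta_{n+1}X_n.
\]
Its stationary law is that of $X=\sum_{j\ge0}(-c)^j\eta_1\cdots\eta_j$, and $\E[X]=1/(1+\rho)$. Assumptions~\ref{as:kernel}, \ref{as:contr} and~\ref{as:unif} hold by Examples~\ref{ex:affine} and~\ref{ex:affine2}.

Identify a homogeneous measure $m$ with the pair $(m_+,m_-)$ of the masses of $(1,\infty)$ and $(-\infty,-1)$. Then $m\Jrm=\rho\,(m_-,m_+)$ and $\nu=c\,(\E[X^-],\E[X^+])$. So $\nu_+<\nu_-$, and
\[
  \mu_+-\mu_-=(\nu_+-\nu_-)/(1+\rho)<0.
\]
The measure $\kappa$ is a positive multiple of $(\mu_-,\mu_+)$, so $\kappa_+>\kappa_-$. Hence $\pi$ is not resonant, and $X$ is regularly varying if and only if $\eta$ satisfies~\eqref{eq:SJ}. For the tail of Example~\ref{ex:F}, the law of $X$ is not regularly varying.
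\end{example}

\subsection{The resonant case}

We now show that the exception in Theorem~\ref{thm:nonres} is a real one.

\begin{as}\label{as:dens}
We have $\Vcal=\R^d$, and the following two conditions hold.
\begin{itemize}
\item[(i)] \textbf{Comparable directions:} There is $\beta\in(0,1)$ such that $\kappa_\theta\ge\beta\kappa_{\theta'}$ for all $\theta,\theta'\in\Scal$.
\item[(ii)] \textbf{Radial regularity:} For all $r>1$ and $\rho\in(0,1)$ there is $N$ such that $\Jrm(\theta,rE)\ge\rho r^{-\alpha}\Jrm(\theta,E)$ for all $\theta\in\Scal$ and all Borel sets $E\subseteq N\Bcal^c$.
\end{itemize}
\end{as}

Both conditions hold if $\Jrm(\theta,\cdot)$ has a density that is asymptotic to
\[
  \ell(\theta,y/\|y\|)\,\|y\|^{-d}\,\Fb(\|y\|)
\]
as $\|y\|\to\infty$, uniformly in $\theta$, where $\ell$ is bounded away from zero and infinity.

\begin{thm}\label{thm:res}
Let Assumptions~\ref{as:kernel}, \ref{as:contr}, \ref{as:unif} and~\ref{as:dens} hold, and let $\pi$ be a stationary distribution with $\nu\ne0$. Then the function $T$ is regularly varying with index $-\alpha$. The measure $\pi$ is regularly varying if and only if it is resonant or~\eqref{eq:SJ} holds. In either case its limit measure is $\bar\mu$.
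\end{thm}

\begin{proof}
In view of Theorems~\ref{thm:main} and~\ref{thm:nonres}, we only need to show that $T$ is regularly varying and that a resonant $\pi$ is regularly varying.

\medskip\noindent
\emph{Step 1: compactness.} Let $\delta\le\delta_0$. Integrate~\eqref{eq:step} against $\pi$, and use~\eqref{eq:phi} and~\eqref{eq:k3}. For large $t$ this gives
\[
  (1-\gamma)U(t)\le C\Fb(t)+\pi(H_t).
\]
If $|x|>t$, then $W(\xi x/t)=\xi^pW(x/t)$, so $H(x/t)\le\eps W(x/t)$. If $0<|x|\le t$, then $H(x/t)\le C\Fb(t/\|x\|)$ by~\eqref{eq:phi}. Hence, by~\eqref{eq:IT},
\[
  (1-\gamma-\eps)U(t)\le C\big(\Fb(t/L_0)+I_{L_0}(t,1)+T(t/L_0)\big)\le CT(t).
\]
The function $\varphi$ is positive on $(0,\infty)$ and increases to infinity. It follows that the measures $\pi(t\,\cdot)/T(t)$, for large $t$, form a relatively compact subset of $M_0$. Let $\Lcal$ be the set of their limit points as $t\to\infty$. Every $m\in\Lcal$ satisfies $m(W)<\infty$ for all $\delta\le\delta_0$.

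\medskip\noindent
\emph{Step 2: the limit points are homogeneous.} Let $m\in\Lcal$. After passing to a subsequence, Lemma~\ref{lem:flux} gives $m=\Phi+m\Jrm$, where $\Phi=q\nu+\Psi$ is homogeneous. Hence $\sum_j\Phi\Jrm^j\le m$, and the measure $m_*=m-\sum_j\Phi\Jrm^j$ satisfies $m_*=m_*\Jrm$. We claim that $m_*=0$.

Fix $r>1$ and $\rho\in(0,1)$, and take $N$ from Assumption~\ref{as:dens}(ii). Write $\Jrm=\Jrm_1+\Jrm_2$, where $\Jrm_2(x,\cdot)$ is the restriction of $\Jrm(x,\cdot)$ to $\{\|y\|>N\|x\|\}$. Under $\Jrm_1(x,\cdot)$ the ratio $|y|/|x|$ is bounded by a constant. So the argument for~\eqref{eq:small} gives $\Jrm_1W\le\gamma W$ once $\delta$ is small enough. Then $m_*\Jrm_1^n(W)\le\gamma^nm_*(W)\to0$, and iterating $m_*=m_*\Jrm_2+m_*\Jrm_1$ yields
\[
  m_*=\sum_{j=0}^\infty m_*\Jrm_2\Jrm_1^j.
\]
For every Borel set $E$ and $x\ne0$,
\[
  \Jrm_2(x,rE)\ge\Jrm\big(x,r(E\cap N\|x\|\Bcal^c)\big)\ge\rho r^{-\alpha}\Jrm_2(x,E).
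\]
So the measure $\chi=m_*\Jrm_2$ satisfies $\chi(rE)\ge\rho r^{-\alpha}\chi(E)$ for all $E$. This property passes from $\chi$ to $\chi\Jrm_1$, because $\Jrm_1(x,rE)=\Jrm_1(x/r,E)$. It therefore holds for $m_*$. Letting $\rho\uparrow1$, we get
\[
  m_*(rE)\ge r^{-\alpha}m_*(E),\qquad r\ge1.
\]
Thus $\int W(rx)\,m_*(\ud x)\le r^\alpha m_*(W)$ for $r\ge1$, and so $m_*(H)\le\eps m_*(W)$. By Lemma~\ref{lem:key},
\[
  m_*(W)=m_*(\Jrm W)\le(\gamma+\eps)\,m_*(W)<\infty.
\]
This proves the claim. Consequently
\begin{equation}\label{eq:rep}
  m=\sum_{j=0}^\infty\Phi\Jrm^j
\end{equation}
is homogeneous. It charges no sphere, so $m(\Bcal^c)=1$. Since this holds for all $m\in\Lcal$, we conclude that $T(rt)/T(t)\to r^{-\alpha}$ for every $r>0$.

\medskip\noindent
\emph{Step 3: uniqueness of the limit point.} Let $\pi$ be resonant. Call a number $\Delta\ge1$ admissible if
\[
  \kappa^m(f)\,\kappa(g)\le\Delta\,\kappa(f)\,\kappa^m(g)\qquad\text{for all }m\in\Lcal\text{ and }f,g\in\Ccal^+.
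\]
Assumption~\ref{as:dens}(i) gives $\beta\kappa\le\kappa_\theta\le\beta^{-1}\kappa$, so $\beta^{-2}$ is admissible.

Let $\Delta$ be admissible and $f,g\in\Ccal^+$. Put $h=\kappa(g)f-\Delta\kappa(f)g$. Then $\kappa^{m}(h)\le0$ for all $m\in\Lcal$. By Steps 1 and 2, $h$ therefore satisfies~\eqref{eq:test}. Now fix $m\in\Lcal$, with $\Phi=q\nu+\Psi$ as in~\eqref{eq:rep}. Lemma~\ref{lem:flux} gives $\Psi(h)\le0$. Also $\nu(h)\le0$, because $\kappa(h)\le0$ and $\pi$ is resonant. Hence
\[
  \Phi(f)\,\kappa(g)\le\Delta\,\kappa(f)\,\Phi(g),\qquad f,g\in\Ccal^+.
\]
With $b_0=\inf\{\Phi(g)/\kappa(g):g\in\Ccal^+,\ \kappa(g)>0\}$, this means that $b_0\kappa\le\Phi\le\Delta b_0\kappa$. By resonance, $\sum_j\kappa\Jrm^j$ is a multiple of $\bar\mu$. So~\eqref{eq:rep} gives a number $b$ such that
\begin{equation}\label{eq:sandwich}
  b\bar\mu\le m\le\Delta b\bar\mu,\qquad b\le1\le\Delta b.
\end{equation}
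The measures $\sigma_m-b\sigma_{\bar\mu}$ and $\Delta b\sigma_{\bar\mu}-\sigma_m$ are nonnegative, with masses $1-b$ and $\Delta b-1$. Integrating $\kappa_\theta\ge\beta\kappa$ against them, we obtain
\[
  \big(b+\beta(1-b)\big)\kappa\le\kappa^m\le\big(\Delta b-\beta(\Delta b-1)\big)\kappa.
\]
The two coefficients differ by $(1-\beta)(\Delta-1)b$, and the smaller one is at least $b$. Hence $1+(1-\beta)(\Delta-1)$ is admissible. By iteration, there are admissible numbers arbitrarily close to $1$. Then~\eqref{eq:sandwich} forces $\Lcal=\{\bar\mu\}$.
\end{proof}

\begin{example}
Consider the nonlinear AR--ARCH model
\[
  X_{n+1}=b(X_n)+v(X_n)\,\eta_{n+1}\Theta_{n+1}
\]
on the Euclidean space $\R^d$. Here the $\eta_n$ are copies of $\eta$, the $\Theta_n$ are uniform on $\Scal$, and all these variables are independent. Suppose that $\E[\eta^\alpha]<\infty$ and that $\eta$ has a density asymptotic to $\alpha\Fb(t)/t$. Let $b\colon\R^d\to\R^d$ and $v\colon\R^d\to(0,\infty)$ be measurable and locally bounded. Assume that $b(t\theta)/t$ and $v(t\theta)/t$ converge, uniformly on $\Scal$, to continuous limits $b_\infty$ and $v_\infty>0$.

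Then Assumptions~\ref{as:kernel}, \ref{as:unif} and~\ref{as:dens} hold. We have $\nu_x=v(x)^\alpha m_0$ and $\kappa_\theta=v_\infty(\theta)^\alpha m_0$, where $m_0$ is the rotation invariant homogeneous measure with $m_0(\Bcal^c)=1$. Under Assumption~\ref{as:contr}, every stationary distribution is therefore resonant, and hence regularly varying. For the tail of Example~\ref{ex:F} this happens although, by Theorem~\ref{thm:main}(c), the ratio $T(t)/\Fb(t)$ has no limit.
\end{example}

\end{document}
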